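# Exact Fourier-Sparse Recovery over the Biased Hypercube: Tight Bounds below nk for Small or Random Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

A real function on $\{0,1\}^n$ with $k$ nonzero Walsh–Fourier coefficients can be recovered exactly from $O(nk)$ queries, and this is optimal for $k\le 2^{n/2}$. We ask how far the bound can be improved when the Walsh basis is replaced by the Fourier basis of the $p$-biased measure. Queries still return exact values.

For every fixed $p\ne 1/2$ and every $k\le n^{1/7}$, we show that the adaptive query complexity is $\Theta(n\sqrt k/\log n)$. The algorithm runs in polynomial time and allows arbitrary supports and coefficients. In the same range, the non-adaptive query complexity is $\Theta(nk/\log n)$.

The square-root law cannot hold for all $k$. For polynomially bounded $k$, a uniformly random support and arbitrary fixed coefficients, the adaptive complexity is $n+kn^{1/3}$ up to polylogarithmic factors. The worst-case adaptive complexity for $k>n^{1/7}$ remains open.

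## 1 Introduction

Anonymous (2026) recovers a $k$-Fourier-sparse function on the hypercube from $O(nk)$ non-adaptive queries, by restricting it to random affine subspaces. That paper observes that many other orthogonal transforms lack this subspace structure, and asks about recovery in other transform domains. We study the closest such domain, the biased Fourier basis on the same cube. Losing the subspaces turns out to make recovery cheaper. We prove matching upper and lower bounds on the saving, in the worst case for small $k$ and for random supports at every polynomial $k$.

**The Biased Fourier Basis:** For $0<p<1$, let
$$\phi(0)=\sqrt{\tfrac{p}{1-p}},\qquad \phi(1)=-\sqrt{\tfrac{1-p}{p}},\qquad \phi_\alpha(x)=\prod_{l:\,\alpha_l=1}\phi(x_l)\quad(\alpha\in\{0,1\}^n).$$
These functions form the standard orthonormal basis for independent bits of mean $p$ (O'Donnell, 2014). At $p=1/2$ they are the Walsh characters. We call $f$ *$k$-sparse* if it is a real combination of at most $k$ of them.

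**The Recovery Problem:** An algorithm knows $n$, $k$ and $p$, may evaluate $f$ at any point of the cube, and must output all frequencies and coefficients of $f$. As in Anonymous (2026), answers and real arithmetic are exact.

**Theorem 1.** *Let $n$ be sufficiently large, $1\le k\le n^{1/7}$ and $|p-1/2|\ge n^{-1/100}$. A polynomial-time adaptive algorithm (Algorithm 1) recovers every $k$-sparse function with probability $1-o(1)$ from $O(n\sqrt k/\log n)$ queries. Every algorithm that recovers each $k$-sparse function with probability $2/3$ needs $\Omega(n\sqrt k/\log n)$ queries. The implied constants are absolute.*

Adaptivity is essential for the square-root saving.

**Theorem 2.** *Under the hypotheses of Theorem 1, the non-adaptive query complexity, with success probability $2/3$ and unrestricted running time, is $\Theta(nk/\log n)$.*

For large $k$, a second obstruction appears.

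**Theorem 3.** *Fix $p\ne1/2$ and let $k\le n^{O(1)}$. Fix unknown nonzero reals $\gamma_1,\dots,\gamma_k$, then draw $\alpha_1,\dots,\alpha_k$ independently and uniformly, and let $f=\sum_j\gamma_j\phi_{\alpha_j}$. A polynomial-time adaptive algorithm recovers $f$ with probability $1-o(1)$ from $O((n+kn^{1/3})\log^5n)$ queries. Even if all $\gamma_j=1$, success probability $2/3$ requires $\Omega((n+kn^{1/3})/\log n)$ queries.*

In particular, the upper bound of Theorem 1 is false once $k/n^{4/3}\to\infty$.

**Comparison with the Walsh basis.** For $p=1/2$, the $O(nk)$ upper bound is due to Amrollahi et al. (2019) and Anonymous (2026). Scheibler et al. (2015) treated random supports earlier. Haviv & Regev (2015) prove the matching lower bound for random samples, and Section 5 recalls why it also holds for adaptive queries. Below, $\tilde\Theta$ hides powers of $\log n$.

| Setting | $p=1/2$ | Fixed $p\neq1/2$ (this work) |
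|---|---|---|
| Worst case, adaptive, $k\le n^{1/7}$ | $\Theta(nk)$ | $\Theta(n\sqrt k/\log n)$ |
| Worst case, non-adaptive, $k\le n^{1/7}$ | $\Theta(nk)$ | $\Theta(nk/\log n)$ |
| Random support, adaptive, $k\le n^{O(1)}$ | $\tilde\Theta(nk)$ | $\tilde\Theta(n+kn^{1/3})$ |

**Comparison with other bases.** Wendler et al. (2021) recover sparse functions in several set-function bases from about $nk$ queries, provided certain sums of coefficients do not cancel. Erginbas et al. (2026) use $O(kd\log n)$ queries in the Möbius basis at degree $d$, also under a non-cancellation assumption. Kalai et al. (2009) showed that randomly perturbed biases help in learning from random examples. We know of no earlier $o(nk)$ query bound for a biased basis with arbitrary coefficients and degree.

We use two classical tools: variable-by-variable interpolation, as in Zippel (1979) and Wendler et al. (2021), and coin weighing. The new step exploits the fact that biased characters vary in magnitude. At a suitable point, groups of terms lie on widely separated scales, and one evaluation reports on all of them. Cancellation inside the groups is what forces the factor $\sqrt k$.

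**Organization.** Section 2 gives background, and Section 3 a slow recovery procedure. Section 4 proves the upper bound of Theorem 1. Section 5 proves all lower bounds. Appendix A contains the other two upper bounds, and Appendix B discusses extensions.

## 2 Background

Complementing all bits exchanges $p$ and $1-p$, so we assume $p\le1/2$. Put
$$\lambda=-\frac{1-p}{p},\qquad \rho=|\lambda|\ge 1+4\left(\tfrac12-p\right).$$
Then $\phi_\alpha(x)=\rho^{-|\alpha|/2}\lambda^{\alpha\cdot x}$, where the inner product is over the integers. We therefore write
$$f(x)=\sum_{\alpha\in T}c_\alpha\lambda^{\alpha\cdot x},\qquad c_\alpha\ne0,\quad |T|\le k.$$
For $C\subseteq T$, let $f_C$ be the sum of the terms in $C$. Random points are always uniform, whatever $p$ is. We write $[i]=\{1,\dots,i\}$, and $\oplus$ is addition modulo 2.

We need the following standard uncertainty principle.

**Lemma 1.** *A nonzero function with $s$ terms is nonzero on at least a $1/s$ fraction of the cube.*

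*Proof.* Induct on $n$, the case $n=0$ being trivial. Write the function as $g_0+\lambda^{x_n}g_1$, with $g_0,g_1$ independent of $x_n$. Its two restrictions are $g_0+g_1$ and $g_0+\lambda g_1$. If both are nonzero, apply induction to each. Otherwise $g_0$ is a nonzero multiple of $g_1$, so $g_1$ has $s/2$ terms. The other restriction is then $\pm(\lambda-1)g_1$, which is nonzero on at least a $2/s$ fraction of its half of the cube. ∎

We also use two known facts.

* A sum of $r$ independent fair bits takes any given value with probability at most $1/\sqrt r$.
* *Coin weighing* (Lindström, 1965; Cantor & Mills, 1966). For every $w\ge2$, there are $O(w/\log w)$ vectors $u\in\{0,1\}^w$ whose inner products $u\cdot z$ determine every $z\in\{0,1\}^w$. Construction and decoding take time polynomial in $w$.

## 3 A Warm-up Algorithm

Let $A_i$ be the set of length-$i$ prefixes of frequencies in $T$. For $a\in A_i$, let $f_a$ be the sum of the terms with prefix $a$. Given *base points* $x^1,\dots,x^N$, define functions of $y\in\{0,1\}^i$ by
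$$F_{i,t}(y)=f(y,x^t_{>i})=\sum_{a\in A_i}f_a(x^t)\,\lambda^{a\cdot(y-x^t_{\le i})}.\tag{1}$$
The *table at depth $i$* is the list of expansions of $F_{i,1},\dots,F_{i,N}$. The table at depth $0$ costs $N$ queries, and the table at depth $n$ gives $f$.

We say the base points *see depth $i$* if every $a\in A_i$ has $f_a(x^t)\neq0$ for some $t$. In that case the table reveals $A_i$ and all the values $f_a(x^t)$.

**Lemma 2 (slow step).** *If the base points see depth $i<n$, the table at depth $i+1$ can be computed from the table at depth $i$ in polynomial time with at most $Nk$ queries.*

*Proof.* We first find $Y\subseteq\{0,1\}^i$ such that $(\lambda^{a\cdot y})_{y\in Y,\,a\in A_i}$ is square and invertible. Suppose $Y_j$ has this property for $A_j$. The matrix for $Y_j\times\{0,1\}$ and $A_j\times\{0,1\}$ is a Kronecker product with $\left(\begin{smallmatrix}1&1\\1&\lambda\end{smallmatrix}\right)$, so it is invertible. Its columns indexed by $A_{j+1}$ are therefore independent, and Gaussian elimination selects $Y_{j+1}$. Take $Y=Y_i$.

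Now fix the last variable of $F_{i+1,t}$. One of the two restrictions is $F_{i,t}$. The other has its frequencies in $A_i$, so its values on $Y$ determine it. Together they determine the expansion of $F_{i+1,t}$. ∎

By Lemma 1, $O(k\log(nk))$ random base points see every depth with high probability. Thus $n$ slow steps recover $f$. The main algorithm uses slow steps on only a few coordinates.

## 4 The Main Algorithm

We group the frequencies so that different groups are far apart, while most coordinates are constant within every group. At a typical point, the nonzero group sums then have very different magnitudes. Flipping a few constant coordinates multiplies each group sum by a power of $\lambda$, and all these powers can be read from one answer. So one query performs a coin weighing on every group whose sum is nonzero.

A group of size $s$ is nonzero at a $1/s$ fraction of points or more. This will imply that $O(\sqrt k)$ points reach all groups. The decoding can fail at a coordinate that is not constant within some group. We detect such failures, repair them by slow steps, and show that they are rare.

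Set
$$w=\lceil n^{1/50}\rceil,\qquad b=w\lceil k^{3/2}\rceil,\qquad r=36k^4w^2,\qquad N=\lceil64k\ln n\rceil.$$
Adding fewer than $w$ dummy variables, we assume that $w$ divides $n$. We divide the coordinates into consecutive *segments* of length $w$. The terms used in the algorithm are defined in Section 4.1.

> **Algorithm 1: Biased Sparse Fourier Recovery**
>
> Draw $N$ random base points, query them, and set $i=0$. While $i<n$, perform the following round.
>
> 1. Compute the partition $\Pi_i$. Choose at most $4\sqrt k+1$ base points that cover all its parts.
> 2. Let $b'=\min\{b,n-i\}$. At each chosen point, run the decoder of Lemma 5 on each segment among the next $b'$ coordinates.
> 3. By binary search, find the largest multiple $\ell\le b'$ of $w$ for which the predicted table at depth $i+\ell$ passes the test. Adopt that table and increase $i$ by $\ell$.
> 4. If $\ell<b'$, perform $w$ slow steps and increase $i$ by $w$.
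>
> Output the expansion of $f$ given by the table at depth $n$.

### 4.1 Analysis of Algorithm 1

**Setup.** A coordinate is *pure* for a partition of $T$ if, within each part, all frequencies agree on it. A partition is *$i$-stable* if every two distinct parts differ on at least $r$ pure coordinates in $[i]$.

The one-part partition is $i$-stable. Refinement preserves purity, so the common refinement of two $i$-stable partitions is $i$-stable. Hence there is a unique finest $i$-stable partition $\Pi_i$, and $\Pi_{i+1}$ refines $\Pi_i$. Call coordinate $l$ *bad* if it is not pure for $\Pi_l$.

**Step 1: few coordinates are bad.**

**Lemma 3.** *The partition $\Pi_i$ can be computed from $A_i$ in polynomial time. At most $kr$ coordinates are impure for $\Pi_n$, and at most $kr$ coordinates are bad.*

*Proof.* Start with any partition $\Pi$ refining $\Pi_i$. While the current partition is not $i$-stable, merge two parts that differ on fewer than $r$ currently pure coordinates of $[i]$.

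These two parts lie in the same part of $\Pi_i$. Otherwise they would differ on $r$ coordinates of $[i]$ that are pure for $\Pi_i$, and hence currently pure. So the current partition always refines $\Pi_i$, and the process ends at $\Pi_i$. Starting from the partition by length-$i$ prefixes gives the algorithm.

Each merge makes fewer than $r$ coordinates of $[i]$ impure. Consequently,
$$\#\{l\le i:\ l\text{ is pure for }\Pi\text{ but not for }\Pi_i\}\le r(|\Pi|-|\Pi_i|).\tag{2}$$
Let $\Pi_{n+1}$ be the partition into singletons. Taking $i=n$ and $\Pi=\Pi_{n+1}$ proves the second claim.

For each bad $l$, there is an $i$ with $l\le i\le n$ such that $l$ is impure for $\Pi_i$ and pure for $\Pi_{i+1}$. Sum (2) over $i$ with $\Pi=\Pi_{i+1}$. The right side telescopes to at most $kr$. ∎

**Step 2: few base points reach every part.** Call $x$ *$i$-spread* if, for any two distinct parts $C,C'\in\Pi_i$ whose sums at $x$ are nonzero, one of $|f_C(x)|,|f_{C'}(x)|$ is at least $\rho^{3w}$ times the other. We say that $x$ *covers* $C\in\Pi_i$ if it is $i$-spread and $f_C(x)\ne0$.

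**Lemma 4.** *A random point covers $C\in\Pi_i$ with probability at least $1/(2|C|)$. With probability $1-o(1)$, the following hold for every $i\le n$: the base points see depth $i$, and a greedy choice finds at most $4\sqrt k+1$ of them that together cover all parts of $\Pi_i$.*

*Proof.* Let $P\subseteq[i]$ be the set of coordinates in $[i]$ that are pure for $\Pi_i$. Each group sum factors as
$$f_C(x)=\lambda^{\beta_C\cdot x_P}\,g_C(x_{[n]\setminus P}),$$
where $\beta_C$ is the common restriction of $C$ to $P$.

Fix the coordinates outside $P$. This decides which sums vanish. For two nonvanishing sums, $\log_\rho|f_C(x)/f_{C'}(x)|$ is a constant plus $(\beta_C-\beta_{C'})\cdot x_P$. Up to a shift, this is a sum of at least $r$ fair bits, so it lies in $(-3w,3w)$ with probability at most $6w/\sqrt r$. There are at most $k^2/2$ pairs. Hence $x$ is $i$-spread with conditional probability at least $1/2$, and Lemma 1 gives the first claim.

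By a Chernoff bound, $C$ is covered by at least $N/(4|C|)$ base points, except with probability $e^{-N/(16k)}\le n^{-4}$. By Lemma 1, a given $f_a$ vanishes at all base points with probability at most $e^{-N/k}$. A union bound over all depths, parts and prefixes shows that, with probability $1-o(1)$, none of these failures occurs.

Suppose $m$ parts remain uncovered. By Cauchy–Schwarz, an average base point covers at least
$$\sum_{C\text{ uncovered}}\frac1{4|C|}\ge\frac{m^2}{4k}$$
of them. Choosing the best point therefore finishes the cover or increases $1/m$ by at least $1/(4k)$. After $\lceil2\sqrt k\rceil$ choices, at most $2\sqrt k$ parts remain. Each further choice covers at least one. ∎

The table contains all the values $f_C(x^t)$, so this greedy choice needs no queries.

**Step 3: one query weighs many parts.**

**Lemma 5.** *Let $x$ be $i$-spread, and let $S$ be a segment whose coordinates are all pure for $\Pi_i$. Given the values $f_C(x)$, one can find the restriction to $S$ of every part covered by $x$. This takes polynomial time and $O(w/\log w)$ queries, whose locations depend only on $x$ and $S$.*

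*Proof.* Let $\beta_C$ now denote the restriction of $C$ to $S$. For each coin-weighing vector $u$, placed on $S$, query $x\oplus u$. Purity gives
$$f(x\oplus u)=\sum_Cf_C(x)\lambda^{e_C},\qquad e_C=u\cdot(\beta_C\oplus x_S)-u\cdot x_S\in[-w,w].$$

Let $C$ have the largest value of $|f_C(x)|$. Since $\rho-1\ge4n^{-1/100}$, we have $\rho^w(\rho-1)>w(\rho-1)^2\ge16$ and $\rho^{3w}\ge2$. After division by $f_C(x)$, the other terms therefore contribute at most
$$\rho^w\sum_{j\ge1}\rho^{-3wj}\le2\rho^{-2w}<\tfrac12\rho^{-w}(\rho-1)$$
in absolute value.

Distinct powers $\lambda^e$ with $|e|\le w$ differ by at least $\rho^{-w}(\rho-1)$. So rounding to the nearest such power gives $e_C$. Subtract this term exactly and repeat.

We obtain $u\cdot(\beta_C\oplus x_S)$ for every covered $C$ and every $u$. Coin weighing then gives $\beta_C$. ∎

On a segment with an impure coordinate, we allow the decoder to return arbitrary strings.

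**Step 4: verification and total cost.** In a round, each prefix $a\in A_i$ receives the string $\tilde\beta_a\in\{0,1\}^{b'}$ decoded for its part. The *predicted table* at depth $i+\ell$ consists of the functions
$$\tilde F_{\ell,t}(y,z)=\sum_{a\in A_i}f_a(x^t)\,\lambda^{a\cdot(y-x^t_{\le i})+\sum_{l\le\ell}\tilde\beta_{a,l}(z_l-x^t_{i+l})}.$$

Let $\ell$ be a multiple of $w$. If coordinates $i+1,\dots,i+\ell$ are pure for $\Pi_i$, then Lemma 5 and (1) show that the prediction is correct. If a prediction is correct for $\ell$, restricting it shows that it is correct for every smaller length. This justifies binary search.

The *test* compares $\tilde F_{\ell,t}$ with $F_{i+\ell,t}$ at $\lceil8k\ln n\rceil$ fresh random points, for each $t$. Their difference is $2k$-sparse, so by Lemma 1 a wrong table passes with probability at most $n^{-4}$. There are $O(n\log n)$ tests. Thus, with probability $1-o(1)$, the conclusions of Lemma 4 hold and no test errs. In that event every adopted table is correct, and so is the output.

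Call a round *interrupted* if it executes line 4. Such a round, running from depth $i$ to depth $i'$, passes a coordinate that is impure for $\Pi_i$. Either $\Pi_{i'}\ne\Pi_i$, which happens at most $k$ times, or that coordinate is bad. By Lemma 3, at most $k(r+1)$ rounds are interrupted. There are at most $n/b+1$ other rounds.

Since $\sqrt k\,b=\Theta(k^2w)$, lines 2 and 3 together cost
$$O\!\left(\frac{\sqrt k\,b}{\log n}+k^2\log^3n\right)=O\!\left(\frac{\sqrt k\,b}{\log n}\right)$$
queries. An interrupted round costs $O(k^2w\log n)$ in all, including its slow steps. The total is
$$O\!\left(\frac{n\sqrt k}{\log n}+k^7w^3\log n\right).$$

For $k\le n^{1/7}$ we have $k^{13/2}w^3=O(n^{13/14+3/50})=O(n^{0.99})$, so the first term dominates. We halt any run that exceeds this budget. All computations take polynomial time, which proves the upper bound of Theorem 1. ∎

## 5 Lower Bounds

Each bound counts possible transcripts on a hard distribution. By averaging, we may fix the algorithm's random choices. In the first two arguments, write $x=(y,z)\in\{0,1\}^s\times\{0,1\}^{n-s}$. A function of $y$ alone has at most $2^s$ terms in every biased basis.

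**The lower bound of Theorem 1.** Choose $s$ with $2^s\le\sqrt k<2^{s+1}$. For independent uniform strings $\beta_v\in\{0,1\}^{n-s}$, let
$$f(y,z)=\sum_{v\in\{0,1\}^s}\mathbf 1[y=v]\,\lambda^{\beta_v\cdot z}.$$
This function has at most $4^s\le k$ terms. Different choices of the strings give different functions, and each answer lies in $\{1,\lambda,\dots,\lambda^n\}$. An algorithm with $q$ queries must therefore satisfy
$$(n+1)^q\ge\tfrac23\,2^{2^s(n-s)}.$$
Hence $q=\Omega(n\sqrt k/\log n)$. This holds for every $p$ and every $k\le2^{n/2}$. ∎

**The lower bound of Theorem 2.** Choose $s$ with $2^s\le k<2^{s+1}$, and let $f(y,z)=\mathbf 1[y=v]\lambda^{\beta\cdot z}$ for uniform $v$ and $\beta$.

For at least half of the choices of $v$, at most $2q/2^s$ of the fixed queries have $y=v$. For such a $v$, the success probability over $\beta$ is at most $(n+1)^{2q/2^s}2^{-(n-s)}$. Overall success $2/3$ requires this quantity to be at least $1/3$. Hence $q=\Omega(nk/\log n)$. ∎

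**The lower bound of Theorem 3.** Let all $\gamma_j=1$ and put $m=\lceil n^{2/3}\rceil$. We show that, even though queries are chosen adaptively, each answer carries only $O(m\log n)$ bits.

We have
$$\phi_{\alpha_j}(x)=\pm\rho^{Z_j(x)/2},\qquad Z_j(x)=\sum_l\alpha_{jl}(2x_l-1).\tag{3}$$
Call $j$ an *outlier at $x$* if $|Z_j(x)-\mathbb E Z_j(x)|>m$. For fixed $x$, these events are independent, and by Hoeffding's inequality each has probability at most $2e^{-2m^2/n}$. For large $n$ we have $2k\le e^{m^2/n}$. The probability that *some* point has at least $m$ outliers is therefore at most
$$2^n\left(2ke^{-2m^2/n}\right)^m\le2^ne^{-m^3/n}\le(2/e)^n.$$

Exclude this event. At a given $x$, a term takes one of at most $4n+2$ values, and a non-outlier takes one of at most $4m+2$ values. The answer is determined by the multiplicities of the latter values and the list of outlier values. So it lies in a set, depending only on $x$, of size at most
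$$(k+1)^{4m+2}(4n+3)^m=2^{O(m\log n)}.$$
Trivially, there are also at most $(4n+2)^k$ possible answers.

Thus the algorithm has at most $2^{O(q\min\{k,m\}\log n)}$ outputs on the remaining inputs. Each function has probability at most $k!\,2^{-nk}\le2^{-nk/2}$. It follows that
$$q=\Omega\!\left(\frac{nk}{\min\{k,m\}\log n}\right)=\Omega\!\left(\frac{n+kn^{1/3}}{\log n}\right).\qquad∎$$

**The unbiased case.** For comparison, we recall the folklore arguments at $p=1/2$. Let $2\le2^s\le k<2^{s+1}$, with $k\le2^{n/2}$, and put $d=n-s$. For a uniform $B\in\mathbb F_2^{s\times d}$, the function $\mathbf 1[y=Bz]$ is $2^s$-sparse.

Omit every query whose $z$ lies in the span of the $z$'s of earlier positive queries, since its answer is known. At most $d$ remaining answers are positive, so $\binom{q+d}{d}\ge\frac23 2^{sd}$. This gives $q+d\ge\frac{2}{3e}2^sd$. Since the answers are binary, also $q\ge d-1$, and so $q=\Omega(nk)$.

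For a random support of polynomial size with unit coefficients, each answer has at most $k+1$ values. This gives $\Omega(nk/\log(k+1))$, which also covers $k=1$.

## Appendix

## A Remaining Upper Bounds

### A.1 The upper bound of Theorem 2

We use the parameters and notation of Section 4.

**Queries.** Query $100k^2$ random points $x^t$. At the first $40k$ of them, also make the queries of Lemma 5 for every segment. This costs $O(nk/\log n)$ queries.

By Lemma 4, these $40k$ points fail to cover some part of $\Pi_n$ with probability at most
$$\sum_Ce^{-20k/|C|}\le\sum_C\frac{|C|}{20k}\le\frac1{20}.$$

The matrix $(\lambda^{\alpha\cdot x^t})_{t,\,\alpha\in T}$ has full column rank with probability at least $0.99$. Indeed, while there is a nonzero kernel vector, Lemma 1 shows that the next point raises the rank with probability at least $1/k$. The expected number of points needed is thus at most $k^2$, and Markov's inequality applies.

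**A short list of candidates.** Suppose both events hold. Number the frequencies, and consider a description containing:

* their number, and the partition $\Pi_n$ of their indices;
* the segments that contain an impure coordinate, and the bits of every frequency on these segments;
* all the integers $\alpha\cdot x^t$.

By Lemma 3, this takes $D=O(k^2rw)$ bits. Together with the answers, it determines $f$. We solve the full-rank system for the coefficients, compute the values $f_C(x^t)$, and decode every pure segment by Lemma 5.

Trying all descriptions gives at most $2^D$ candidates, each $k$-sparse, and $f$ is among them.

**Selection.** Query $2k(D+5)=O(k^7w^3)$ further independent random points. By Lemma 1, some wrong candidate agrees with all these answers with probability at most $2^De^{-(D+5)}<0.01$.

All queries are fixed in advance, their number is $O(nk/\log n)$, and the failure probability is below $0.1$. ∎

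### A.2 The upper bound of Theorem 3

Constants here may depend on $p$ and on the exponent in $k\le n^{O(1)}$. "With high probability" means failure probability $n^{-c}$, where $c$ can be made as large as needed by increasing the implied constants. We take a union bound over polynomially many such events.

The algorithm repeatedly doubles the known prefix length. It uses the known bits to choose a point at which a batch of terms dominates all unprocessed terms.

**Initialization.** Let $h_0=\lceil\log^{10}n\rceil$. As base points, use $0$ and the unit vectors $e_l$ for the last $\lceil\log^2n\rceil$ coordinates.

These points see every depth $i\le2h_0$ with high probability. To check this, fix $j$, all the other frequencies, and the first $2h_0$ bits of $\alpha_j$. Let $a$ be the length-$i$ prefix of $\alpha_j$. If $f_a$ vanishes at every base point, then the values of $\phi_{\alpha_j}$ at those points are prescribed. Their ratios $\phi_{\alpha_j}(e_l)/\phi_{\alpha_j}(0)=\lambda^{\alpha_{jl}}$ then prescribe $\lceil\log^2n\rceil$ independent random bits, an event of probability at most $2^{-\log^2 n}$.

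Slow steps therefore reach depth $2h_0$ with $O(k\log^{12}n)$ queries. With high probability, the prefixes at this depth are distinct. We then know each prefix and its coefficient $c_j=\gamma_j\phi_{\alpha_j}(0)$.

**A phase.** Suppose that the first $2h<n$ bits of every frequency are known, where $h\ge h_0$. We learn the bits up to position $\min\{4h,n\}$.

Put $s_{jl}=2\alpha_{jl}-1$. Consider a point $x$ supported on $[h]$, and write $\sigma_l=2x_l-1$. The value $W_j=c_j\lambda^{\alpha_j\cdot x}$ of each term at $x$ is known. By (3), $4\log_\rho|W_j|$ equals a quantity independent of $j$ plus the *level*
$$\Lambda_j=o_j+\sum_{l\le h}s_{jl}\sigma_l-\xi_j,$$
where
$$o_j=4\log_\rho|\gamma_j|-\sum_{l>2h}s_{jl},\qquad \xi_j=\sum_{h<l\le2h}s_{jl}.$$

The algorithm can sort the $o_j$, because $\rho^{o_j}$ is proportional to $|c_j|^4\rho^{\sum_{l\le2h}s_{jl}}$. Sort them in decreasing order, breaking ties by independent random priorities. This order is independent of the first $2h$ bits of the frequencies. In the analysis, we fix the later bits and the order.

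Process the frequencies in consecutive batches of size $m=\lfloor h^{2/3}/\log n\rfloor$. The last batch may be smaller.

**Lifting a batch.** Give the members of the current batch $J$, in order, the targets $\tau_j=2m-1,2m-2,\dots$, all at least $m$. Set $\tau_j=0$ outside $J$. For $l\le h$, let
$$\bar\sigma_l=\frac1h\sum_{j\in J}\tau_js_{jl}.$$
The squared weights sum to at most $4m^3/h^2\le4/\log^3n$. By Hoeffding's inequality, all $|\bar\sigma_l|\le1$ with high probability. Choose $x$ by independently rounding each $\bar\sigma_l$ to a sign $\sigma_l$ with that mean.

For every $j$,
$$\sum_{l\le h}s_{jl}\bar\sigma_l=\tau_j+\frac1h\sum_{j'\in J\setminus\{j\}}\sum_{l\le h}\tau_{j'}s_{j'l}s_{jl}.$$
Given $\alpha_j$, the last term is a sum of independent signs with squared weights totaling at most $4m^3/h\le4h$. Apply Hoeffding's inequality to this term, to the rounding error, and to $\xi_j$. For some $E=O(\sqrt{h\log n})$, with high probability every $j$ satisfies
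$$\Big|\sum_{l\le h}s_{jl}\sigma_l-\tau_j\Big|\le E,\qquad|\xi_j|\le E.\tag{4}$$

Since $h\ge\log^{10}n$, we have $m-4E\ge4\log_\rho k$ for large $n$. So each term of $J$ is at least $k$ times as large in absolute value as each term of a later batch.

**The levels are not crowded.** The point $x$ is independent of the $\xi_j$. Fix everything except the $\xi_j$, assuming the first inequality of (4).

The numbers $o_j+\tau_j$ for $j\in J$ are at least $1$ apart. Hence only $O(E)$ members of $J$ can have their level in a given interval $[z,z+1)$ while $|\xi_j|\le E$. Each lands there independently with probability at most $1/\sqrt h$, so the expected number is $O(\sqrt{\log n})$. Only $O(mE)$ integers $z$ are relevant. By a Chernoff bound, with high probability each such interval contains $O(\log n)$ levels from $J$.

Summing a geometric series, and adding the later batches, gives for every $j\in J$
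$$\sum_{\substack{j'\text{ in }J\text{ or a later batch}\\|W_{j'}|\le|W_j|}}|W_{j'}|=O(\log n)\,|W_j|.\tag{5}$$

**Reading a coordinate.** Let $L=\lceil\log^4n\rceil$ and $I=\{h+1,\dots,h+L\}$. With high probability, all distinct $j,j'$ satisfy
$$\Big|\frac1L\sum_{l\in I}s_{jl}s_{j'l}\Big|=O(\log^{-3/2}n).\tag{6}$$

For a new coordinate $u>2h$ and $l\in I$, we have
$$f(x+e_u)-f(x)=(\lambda-1)\sum_j\alpha_{ju}W_j,$$
$$f(x+e_l+e_u)-f(x+e_l)=(\lambda-1)\sum_j\alpha_{ju}W_j\lambda^{\alpha_{jl}}.$$
Since $s_{jl}=(2\lambda^{\alpha_{jl}}-\lambda-1)/(\lambda-1)$, these $2L+2$ queries give
$$S_l=\sum_j\alpha_{ju}W_js_{jl}\qquad(l\in I).$$

Process $J$ in decreasing order of $|W_j|$. Before treating $j$, subtract from each $S_l$ the exact contributions of earlier batches and of the members of $J$ already treated. By (5) and (6), what remains satisfies
$$\frac1{LW_j}\sum_{l\in I}S_ls_{jl}=\alpha_{ju}+O(\log^{-1/2}n).$$
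Rounding gives $\alpha_{ju}$.

**Query complexity.** A phase costs
$$O(\lceil k/m\rceil\,hL)=O\big((h+kh^{1/3}\log n)\log^4n\big)$$
queries. Summing over $h=h_0,2h_0,4h_0,\dots$ and adding the initialization gives $O((n+kn^{1/3})\log^5n)$. Every step takes polynomial time. ∎

## B Discussion

**Other two-point grids.** The proofs of Theorems 1 and 2 do not use orthogonality or the sign of $\lambda$. They apply to every fixed real $\lambda$ with $|\lambda|>1$. So for $k\le n^{1/7}$, the same tight bounds hold for interpolating $k$-term multilinear polynomials from evaluations on $\{a,b\}^n$, for any fixed nonzero reals with $|a|\ne|b|$.

**Larger worst-case spectra.** For fixed $p\ne1/2$ and polynomially bounded $k$, Section 5 gives the worst-case lower bound
$$\Omega\!\left(\frac{n\sqrt k+kn^{1/3}}{\log n}\right).$$
We conjecture that it is tight up to polylogarithmic factors. We have proved this only for $k\le n^{1/7}$. Theorem 3 matches the second term for random supports.

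**Noise.** All our algorithms read information from many scales of one exact value. We make no claim about noisy or approximately sparse inputs. It remains open how much of the saving survives at a given precision.
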